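# A MIRROR-PATH PROOF OF THE DEPENDENCE THRESHOLD FOR DELAYED LEARNING WITH VERIFIABLE REWARDS

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with verifiable rewards (RLVR), a loss of accuracy can make the next informative sample rarer. Anonymous (2026) determine exactly which moments of the resulting training cost are finite when update signs follow a persistent two-state Markov chain. Their proof uses spectral analysis of tilted matrices, the ergodic theorem, and optional stopping for an eigenvector martingale. We prove the full theorem without these tools. Reversing every sign of an update history multiplies its probability by an explicit factor, determined by its net progress and its first and last signs. This identity controls both the number of updates and the depth of the worst regression. One long wait then gives the lower bound on cost, and one union bound gives the upper bound. The proof is self-contained, keeps initialization and target fixed, and includes the critical moment. A short additional argument determines the tail up to constant factors.

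## 1 Introduction

Why is the tail of an entire training run governed by the ratio of two transition probabilities? In the signed-update model of Anonymous (2026), each informative rollout group moves the success log-odds up or down by $\delta$. Such groups arrive at a rate of order $p^\alpha$, where $p$ is the current accuracy. Let $A$ be the probability that an improvement is followed by an improvement, and let $B$ be the corresponding probability for regressions. The central result of that paper, its Theorem 4, states that the cost of reaching a fixed accuracy has tail exponent $\log(A/B)/(\alpha\delta)$. There the ratio $A/B$ is found by solving a spectral equation.

The ratio can also be seen directly. Take a history that falls by $m$ steps and reverse all its signs, producing a history that climbs by $m$ steps. Repeated regressions become repeated improvements, which exchanges factors of $B$ and $A$. Changes of direction alternate, so their contributions cancel except at the ends. The fall is therefore about $(B/A)^m$ times as likely as the climb, and some climb of height $m$ happens almost surely. A single wait at the bottom of the fall costs about $e^{\alpha\delta m}$. Making this comparison exact gives the following contributions.

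- **One identity for the update path.** A telescoping product compares each history with its mirror image. It yields an exponential tail for the update count and two-sided bounds on regression depth.
- **An elementary proof of the full threshold.** These two estimates give almost-sure activation, the tail exponent, and the complete moment classification under the original hypotheses.
- **A sharper upper bound.** A separate argument improves the logarithmic tail exponent to matching power bounds.

## 2 Related Work

**Delayed learning under verifiable rewards.** The model and Theorem 1 below are due to Anonymous (2026). Their Appendix G.1–G.4 contains the only earlier proof known to us. We keep their decomposition into geometric waits and their observation that one deep regression suffices for the lower bound. We replace the rest of the argument. He et al. (2026, Theorem G.1) obtain power-law recovery times in a different model, where two prompts compete through shared parameters.

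**Correlated ruin and perpetuities.** Exact ruin probabilities for correlated random walks go back to Mohan (1955), who used first-step analysis. Pozdnyakov (2025) rederives them by optional stopping. The order of magnitude in our depth estimate is therefore classical. Our derivation avoids both the difference equations and the construction of a martingale. Power tails for unstopped perpetuities were established by Kesten (1973) and Goldie (1991), and for Markov-dependent coefficients by Roitershtein (2007). Those results rest on renewal theory, and we use none of them.

**Path symmetries.** Pairing a path with its reflection is a standard device for biased walks with independent steps. It explains the symmetries of conditioned ruin studied by Samuels (1975) and Beyer & Waterman (1977). Our identity is an elementary instance of the fluctuation symmetries of Lebowitz & Spohn (1999). The closest discussion is that of Sarmiento et al. (2025, Section 3.2), who reflect first-passage paths and argue heuristically that short-range dependence adds a boundary correction. For the present chain we compute that correction exactly. The square-root estimate used for the update count is the Bhattacharyya bound from hypothesis testing (Kailath, 1967). Our contribution is to combine these devices into a complete proof of the cost threshold.

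## 3 Problem Formulation

**The signed-update process.** Fix $0<\varepsilon<p_\star<1$, $\alpha,\delta>0$, $1/2<q<1$, and $0\le\rho<1$. Let $C_1,C_2,\dots$ be the stationary Markov chain on $\{+1,-1\}$ with

$$
\pi(+1)=q,\qquad \pi(-1)=1-q,\qquad R(x,x')=\rho\,\mathbf 1\{x=x'\}+(1-\rho)\pi(x').
$$

Accuracy starts at $\varepsilon$. An attempt at accuracy $p$ produces feedback with probability $\lambda(p)$, where $c_-p^\alpha\le\lambda(p)\le c_+p^\alpha$ for $p<p_\star$ and $c_\pm>0$. The $j$th feedback event adds $\delta C_j$ to the log-odds. Other attempts change nothing.

**Events and attempts.** Write $S_0=0$, $S_n=C_1+\dots+C_n$, and $\tau_k=\inf\{n:S_n=k\}$. Level $k$ has accuracy $p_k=\operatorname{sigmoid}(\operatorname{logit}\varepsilon+\delta k)$ and feedback rate $\lambda_k=\lambda(p_k)$. The target level, the number of feedback events, and the number of attempts until activation are

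$$
H=\left\lceil\frac{\operatorname{logit}p_\star-\operatorname{logit}\varepsilon}{\delta}\right\rceil\ge1,\qquad N=\tau_H,\qquad T_\star=\sum_{j=0}^{N-1}G_j .
$$

Given the signs, the waits $G_j$ are independent and geometric on $\{1,2,\dots\}$ with parameters $\lambda_{S_j}$.

**The two scales.** Put

$$
A=R(+1,+1)=q+\rho(1-q),\qquad B=R(-1,-1)=1-q+\rho q .
$$

Both lie in $(0,1)$, and $A-B=(1-\rho)(2q-1)>0$. Define

$$
h=\frac BA<1,\qquad y=e^{\alpha\delta}>1,\qquad \xi=\frac1{\alpha\delta}\log\frac AB,\qquad\text{so that}\quad h=y^{-\xi}. \tag{1}
$$

For $k<H$ we have $p_k=(1-p_k)\frac{\varepsilon}{1-\varepsilon}e^{\delta k}$ and $1-p_\star<1-p_k<1$. Hence there are constants $b_\pm>0$ with

$$
b_-y^k\le\lambda_k\le b_+y^k\qquad(k<H). \tag{2}
$$

## 4 Main Results

We state the threshold first, followed by the two lemmas from which it is derived. Appendix B contains the entire proof.

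### 4.1 The threshold at a fixed target

**Theorem 1 (Dependence threshold; Anonymous, 2026, Theorem 4).** *The event count $N$ has an exponential tail, and $T_\star<\infty$ almost surely. For every $r>0$,*

$$
\mathbb E T_\star^r<\infty\iff r<\xi,\qquad\text{and}\qquad \lim_{t\to\infty}\frac{\log\mathbb P(T_\star>t)}{\log t}=-\xi .
$$

*In particular, the moment of order $\xi$ is infinite. When $\alpha=\delta=1$ and $q=0.8$, the mean is finite exactly for $\rho<(4-e)/(4e-1)\approx0.1298$.*

### 4.2 A history and its mirror image

For a sign word $w=(w_1,\dots,w_n)$ with $n\ge1$, write $S(w)=w_1+\dots+w_n$. The probability that the chain begins with $w$ is

$$
\mu(w)=\pi(w_1)\prod_{i=1}^{n-1}R(w_i,w_{i+1}).
$$

Its mirror image is $-w=(-w_1,\dots,-w_n)$.

**Lemma 2 (Mirror identity).** *The constant $\kappa=hq/(1-q)$ is at least one, and every word satisfies*

$$
\mu(w)=h^{-S(w)}\,\kappa^{(w_1+w_n)/2}\,\mu(-w). \tag{3}
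$$

The endpoint factor lies between $1/\kappa$ and $\kappa$ whatever the length of the word. We can therefore sum (3) over words of a fixed length or over first-passage words of all lengths. These two choices give the two parts of the next lemma.

**Lemma 3 (Duration and depth).** *The constant $\gamma=\sqrt{AB}+\sqrt{(1-A)(1-B)}$ is less than one. For all integers $k,m,n\ge1$,*

$$
\mathbb P(\tau_m>n)\le\sqrt{\kappa h^{-m}}\;\gamma^{\,n-1}, \tag{4}
$$

$$
\frac{1-h^k}{\kappa}\,h^m\le\mathbb P(\tau_{-m}<\tau_k)\le h^m. \tag{5}
$$

By (4), a run contains few waits, so a very large total cost requires a very large single wait. By (2) and (5), waits of order $y^m$ are encountered with probability of order $h^m=(y^m)^{-\xi}$. Appendix B.3 turns these two observations into Theorem 1.

### 4.3 What the mirror identity replaces

Table 1 compares the two proofs step by step. Here the moment order $r$ enters only in the final integration of the tail.

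*Table 1: Ingredients of the two proofs.*

| Step | Anonymous (2026), Appendix G.1–G.4 | Present proof |
|---|---|---|
| Finding $\xi$ | Spectral radius of a family of tilted matrices | A telescoping product |
| Activation and event count | Ergodic theorem and bounds on matrix powers | Summing over words of length $n$ |
| Regression depth | Perron eigenvector, martingale, optional stopping, and a forced initial run | Reversing signs and exchanging the barriers |
| Upper bound on cost | Geometric moments, with separate arguments for $r\le1$ and $r>1$ | One union bound |
| Lower bound on cost | One long wait at a deep level | The same |

### 4.4 The tail up to constants

The original proof bounds the tail below by a multiple of $t^{-\xi}$ and above by a multiple of $t^{-s}$ for each $s<\xi$. Estimate (5) also allows us to close this gap.

**Proposition 4 (Matching power bounds).** *There are constants $a_\pm>0$ such that, for all sufficiently large $t$,*

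$$
a_-t^{-\xi}\le\mathbb P(T_\star>t)\le a_+t^{-\xi}.
$$

Appendix C proves this by giving each level its own share of the budget.

## 5 Conclusion

The dependence threshold follows from comparing regressions with their mirror images. Up to bounded factors, a fall of $m$ levels has probability $(B/A)^m$ and produces a wait of length $e^{\alpha\delta m}$. The same comparison shows that a run has too few updates for their number to affect the exponent. These facts prove the complete threshold theorem by elementary estimates.

# Appendix

## A Notation and Scope

Constants may depend on the fixed parameters of Section 3. We use two elementary bounds for a geometric variable $G$ with parameter $\lambda\in(0,1]$:

$$
1-\lambda x\;\le\;\mathbb P(G>x)=(1-\lambda)^{\lfloor x\rfloor}\;\le\;e^{1-\lambda x}\qquad(x\ge0). \tag{6}
$$

The first is Bernoulli's inequality. The second follows from $1-\lambda\le e^{-\lambda}$ and $\lfloor x\rfloor\ge x-1$.

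**Logical dependencies.** Appendix B proves Theorem 1 from (1), (2), and (6), without invoking any cited result. Appendix C is needed only for Proposition 4. The other theorems of Anonymous (2026), including the finite-window construction, are outside our scope.

## B Mirror Paths and the Dependence Threshold

### B.1 The telescoping product

*Proof of Lemma 2.* Since $qB-(1-q)A=\rho(2q-1)\ge0$, we have $\kappa\ge1$. Put $u=q/(1-q)$. For signs $x,x'$,

$$
\frac{\pi(x)}{\pi(-x)}=u^{x},\qquad \frac{R(x,x')}{R(-x,-x')}=h^{-(x+x')/2}\,u^{(x'-x)/2}.
$$

Indeed, the second ratio is $h^{-x}$ when $x'=x$, and it is $\pi(x')/\pi(-x')=u^{x'}$ when $x'=-x$. Multiply these ratios along $w$. The exponents of $u$ sum to $(w_1+w_n)/2$, and those of $h$ sum to $-S(w)+(w_1+w_n)/2$. As $\kappa=hu$, this is (3). □

### B.2 Two sums over words

*Proof of Lemma 3.* Because $A\ne B$, the arithmetic–geometric mean inequality gives

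$$
\gamma<\frac{A+B}2+\frac{2-A-B}2=1 .
$$

**Duration.** If $\tau_m>n$, the first $n$ signs form a word with $S(w)<m$. For such a word, (3) gives $\mu(w)\le\kappa h^{-m}\mu(-w)$. Multiplying by $\mu(w)$, taking square roots, and summing yields

$$
\mathbb P(\tau_m>n)\le\sqrt{\kappa h^{-m}}\sum_{w\in\{\pm1\}^n}\sqrt{\mu(w)\mu(-w)}.
$$

In each summand, the first sign contributes the factor $\sqrt{q(1-q)}$. Every later sign contributes $\sqrt{AB}$ if it repeats its predecessor and $\sqrt{(1-A)(1-B)}$ otherwise. The sum therefore equals $2\sqrt{q(1-q)}\,\gamma^{n-1}\le\gamma^{n-1}$. This proves (4), and in particular $\tau_m<\infty$ almost surely.

**Depth.** Write $D(m,k)=\mathbb P(\tau_{-m}<\tau_k)$. This is the sum of $\mu(w)$ over the words whose partial sums avoid $k$ and first reach $-m$ at the last step. Each has $S(w)=-m$ and $w_n=-1$, so (3) gives

$$
\kappa^{-1}h^m\mu(-w)\le\mu(w)\le h^m\mu(-w).
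$$

Their mirror images are exactly the words that avoid $-k$ and first reach $m$ at the last step. These have total probability $\mathbb P(\tau_m<\tau_{-k})=1-D(k,m)$, since $\tau_m$ is finite almost surely. Summing gives

$$
\kappa^{-1}h^m\,[1-D(k,m)]\le D(m,k)\le h^m .
$$

The upper bound with $m$ and $k$ exchanged reads $D(k,m)\le h^k$. Inserting it on the left proves (5). □

### B.3 From depth to cost

*Proof of Theorem 1.* By (4), $N=\tau_H$ has an exponential tail. Thus $T_\star$ is almost surely a finite sum of finite waits. In what follows, $t$ is sufficiently large.

**Lower bound.** Let $m=\lceil\log_y(2b_+t)\rceil$, so that $\lambda_{-m}t\le1/2$ by (2). Condition on a sign path with $\tau_{-m}<N$. By (6), its first wait at level $-m$ exceeds $t$ with probability at least $1/2$. Hence (5) and (1) give

$$
\mathbb P(T_\star>t)\ge\frac{1-h^H}{2\kappa}\,h^m\ge\frac{h(1-h^H)}{2\kappa}\,(2b_+t)^{-\xi}. \tag{7}
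$$

**Upper bound.** Fix $0<\eta<1/2$, and let $n=\lceil t^\eta\rceil$ and $m=\lfloor(1-2\eta)\log_y t\rfloor$. Condition on a sign path with $N\le n$ and $N<\tau_{-m}$. It has at most $n$ waits, each with parameter at least $b_-y^{-m}\ge b_-t^{2\eta-1}$. For their sum to exceed $t$, one of them must exceed $t/n\ge t^{1-\eta}/2$. By (6),

$$
\mathbb P(T_\star>t)\le\mathbb P(N>n)+\mathbb P(\tau_{-m}<N)+n\,e^{1-b_-t^\eta/2}.
$$

The first term, by (4), and the third term decay faster than every power of $t$. By (5), the second is at most $h^m\le h^{-1}t^{-(1-2\eta)\xi}$. Since $\eta$ is arbitrary,

$$
\mathbb P(T_\star>t)=O(t^{-s})\qquad\text{for every }s<\xi. \tag{8}
$$

**Exponent and moments.** Bounds (7) and (8) give the logarithmic limit $-\xi$. The integral

$$
\mathbb ET_\star^r=\int_0^\infty rt^{r-1}\,\mathbb P(T_\star>t)\,dt
$$

converges for $0<r<\xi$ by (8) and diverges for $r\ge\xi$ by (7). Finally, for $\alpha=\delta=1$ and $q=0.8$, the condition $\xi>1$ becomes $4+\rho>e(1+4\rho)$, which is the stated boundary. □

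**A prescribed initial sign.** Conditioning on a preceding sign $C_0=x$ multiplies the law of the process by the density $R(x,C_1)/\pi(C_1)$. This density is bounded above and below by positive constants. Theorem 1 and Proposition 4 therefore hold from either initial sign as well.

## C Matching Power Bounds

The lower bound in Proposition 4 is (7). For the upper bound, we group attempts by level. Let $L_k$ count the attempts made at level $k<H$ before activation, so that $T_\star=\sum_{k<H}L_k$.

*Proof of Proposition 4.* Take $m=1$ and let $k\to\infty$ in (5). Since $\tau_k\ge k$, the stationary walk never falls below its starting level with probability at least $1-h$. Moreover, $R(x,\cdot)\ge(1-\rho)\pi$. Given any history, an event concerning the future signs thus has at least $1-\rho$ times its stationary probability.

Condition on the history preceding an attempt at level $k$. With probability at least $\lambda_k(1-\rho)q$, that attempt moves the walk to $k+1$. Given this move, the walk never returns to $k$ with probability at least $(1-\rho)(1-h)$. Setting $\beta=(1-\rho)^2q(1-h)>0$, we obtain

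$$
\mathbb P(L_k\ge j+1)\le(1-\beta\lambda_k)\,\mathbb P(L_k\ge j)\qquad(j\ge1).
$$

Also $\mathbb P(L_k\ge1)\le h^{-k}$, by (5) when $k<0$ and trivially when $k\ge0$. Iterating and applying (6) and (2) gives

$$
\mathbb P(L_k>x)\le h^{-k}\exp(1-\beta b_-y^kx)\qquad(x\ge0). \tag{9}
$$

Fix $m\ge1$. For $1\le i<H+m$, give level $i-m$ the budget $y^{m-i/2}$. These budgets sum to at most $t_m=y^m/(\sqrt y-1)$. If $T_\star>t_m$, then either the walk reaches $-m$ before $H$, or one of these levels exceeds its budget. By (5) and (9),

$$
\mathbb P(T_\star>t_m)\le h^m\Big[1+\sum_{i\ge1}h^{-i}\exp\big(1-\beta b_-y^{i/2}\big)\Big].
$$

The series converges because $y>1$, and it does not depend on $m$. By (1), $h^m$ is a constant multiple of $t_m^{-\xi}$. Since $t_{m+1}=y\,t_m$ and the tail is nonincreasing, the bound extends to every $t\ge t_1$ at the cost of a factor $y^\xi$. □
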